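# Iterated least squares root finding under strong mixing: the limit of the slope and the level of the classical confidence region

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the iterated least squares form of the Robbins–Monro algorithm in $\mathbb R^d$. The slope is fitted in a known compact convex set $\mathcal K$ of invertible matrices, and the additive errors are stationary and strongly mixing at a sufficient arithmetic rate. Under a sector condition, the cumulated squared error is almost surely $O(\log n)$. Suppose also that the regression function has a Jacobian in $\mathcal K$ at the root and that the long-run covariance is nonsingular. Then the fitted slope converges to an explicit matrix, in general different from the Jacobian, under two provisos: this matrix lies in $\mathcal K$, and a covariance condition holds which is automatic in dimension one. The bias is exactly such that the confidence ellipsoid computed as if the errors were independent has the correct asymptotic level. A corrected fit, which needs neither proviso, attains the covariance and the cost available with a known Jacobian.

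Mathematics Subject Classification: 62L20, 62J05, 62F12, 93E35.

Key words: stochastic approximation, adaptive design, iterated least squares, mixing.

## 1 Introduction

Robbins and Monro [18] asked how to find the root $\theta$ of an unknown function $R$ when an experiment at the point $X_n$ returns only $Y_n=R(X_n)+\xi_n$. With a fixed invertible matrix $A$, their algorithm reads

$$X_{n+1}=X_n-\frac1nA^{-1}Y_n. \tag{1}$$

Almost sure convergence for independent errors goes back to Blum [3]. The best choice of $A$ is the unknown Jacobian $B=R'(\theta)$. Venter [21] estimated it from additional perturbed experiments, and Wei [22] did so in several dimensions.

Lai and Robbins [9] required more, namely that the *cost* $\sum_{i\le n}|X_i-\theta|^2$ of the whole design be small. They observed that (1) is equivalent to

$$X_{n+1}=\bar X_n-A^{-1}\bar Y_n, \tag{2}$$

where bars denote arithmetic means. Taking for $A$ the current least squares slope turns (2) into the iterated least squares rule studied by Anderson and Taylor [1]. For $d=1$ and independent identically distributed errors, Lai and Robbins proved that a truncated least squares slope is consistent and gives the same asymptotic variance and logarithmic cost as the true slope. They treated form (1) in [10], and form (2) with linear $R$ in [11].

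For dependent errors, Ruppert [19], Laruelle and Pagès [13], and Liu, Chen and Zhang [14] use gains fixed in advance. So do Dahmani and Ait Saidi [4], who recall the theory of Lai and Robbins and then study (1) under a sector condition and strong mixing. Averaging the iterates gives the best covariance with dependent errors [23], but it uses larger steps and so gives up the logarithmic cost. Least squares with coloured noise has also been studied for self-tuning regulators [2], where convergence is tied to a positive real condition on the noise [15].

We know of no result describing the design of Lai and Robbins when the errors are correlated. The difficulty is that $X_n$ is then correlated with $\xi_n$ to the order $1/n$. These correlations add up to $\log n$, which is also the order of all the information that the design collects about the slope. So the slope is biased, the bias changes the design, and the design changes the bias.

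We solve this feedback problem for form (2). Put

$$\Gamma_0=E\xi_0\xi_0^\top,\qquad \Gamma=\sum_{k\ge1}E\xi_k\xi_0^\top,\qquad \Sigma=\Gamma_0+\Gamma+\Gamma^\top. \tag{3}$$

Under assumptions H1–H5 below, the fitted slope $B_n$ converges almost surely to $\Gamma_0(\Gamma_0+\Gamma)^{-1}B$, and

$$\sqrt n\,B_n(X_{n+1}-\theta)\ \Rightarrow\ N(0,\Gamma_0).$$

The serial correlations have disappeared from this limit. An experimenter who wrongly assumes independence therefore obtains an asymptotically exact confidence region, without estimating $\Sigma$. Assumption H5 asks that the limit slope be admissible and, if $d\ge2$, imposes a condition that always holds when $\Gamma_0$ is a multiple of the identity. We also compute the loss of efficiency exactly, and remove it under H1–H4 by a correction in the spirit of Phillips and Hansen [16].

Unlike those of [4], our errors are assumed stationary and our rates are almost sure rather than almost complete. Form (1) with an estimated slope is not treated.

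## 2 Algorithm and asymptotic study

For matrices we write $\langle A,A'\rangle=\operatorname{tr}AA'^\top$, $|A|^2=\langle A,A\rangle$ and $\|A\|_S^2=\operatorname{tr}ASA^\top$. Thus $|Aw|^2\le\|A\|_S^2\,w^\top S^{-1}w$ when $S\succ0$.

Let $R:\mathbb R^d\to\mathbb R^d$ be a Borel function. Fix a compact convex set $\mathcal K$ of invertible matrices, and affinely independent deterministic points $X_1,\dots,X_{d+1}$. For $n\ge d+1$, let $(c_n,B_n)$ minimize over $\mathbb R^d\times\mathcal K$ the strictly convex function

$$L_n(c,A)=\sum_{i\le n}\Big(|Y_i-c-AX_i|^2-2\langle A,H_i\rangle\Big).$$

The next experiment is made at the root of the fitted affine function:

$$X_{n+1}=\bar X_n-G_n\bar Y_n,\qquad G_n=B_n^{-1}. \tag{4}$$

In the **plain design** all $H_i$ are zero. For $d=1$ this is iterated least squares with a truncated slope, as in [11]. In the **corrected design**, $H_n=0$ for $n\le d+1$, and afterwards

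$$H_n=\frac1n\hat\Gamma_nG_{n-1}^\top\,\mathbf 1\{|\hat\Gamma_n|\le\log n\},\qquad \hat\Gamma_n=\frac1n\sum_{1\le k\le\log n}\ \sum_{i\le n-k}Y_{i+k}Y_i^\top. \tag{5}$$

We use the following assumptions.

**H1 :** The sequence $(\xi_n)_{n\in\mathbb Z}$ is strictly stationary and centred, and $E|\xi_0|^p<\infty$ for some $p>2$.

**H2 :** Its strong mixing coefficients satisfy $\alpha(n)=O(n^{-b})$ for some $b>p/(p-2)$.

**H3 :** There are $M<\infty$ and $A_0\in\mathcal K$ such that, for all $x$,
$$|R(x)|\le M|x-\theta|,\qquad \langle R(x),A_0(x-\theta)\rangle\ge|A_0(x-\theta)|^2 .$$

**H4 :** $R$ is differentiable at $\theta$ with Jacobian $B\in\mathcal K$, and $\Sigma\succ0$.

Under H4 we have $\Gamma_0\succ0$. The matrix $\Lambda=\Gamma_0+\Gamma$ is invertible, because $\Lambda+\Lambda^\top=\Sigma+\Gamma_0$. Define

$$\Phi=\Gamma\Lambda^{-1},\qquad B_*=(I-\Phi)B=\Gamma_0\Lambda^{-1}B .$$

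**H5 :** $B_*\in\mathcal K$, and $\Phi\Gamma_0\Phi^\top\preceq\gamma I\preceq\Gamma_0$ for some $\gamma>0$.

H1 and H2 make the series in (3) converge absolutely. For $b<p/(p-2)$ even the central limit theorem for $\bar\xi_n$ can fail [5]. H3 holds for affine $R$ with slope in $\mathcal K$. For $d=1$ and $A_0=m>0$ it is the sector condition $m\le R(x)/(x-\theta)\le M$ of [4].

The identity $\Gamma_0^{-1}-\Phi^\top\Gamma_0^{-1}\Phi=\Lambda^{-\top}\Sigma\Lambda^{-1}$ shows that $\Phi\Gamma_0\Phi^\top\prec\Gamma_0$ always holds under H4. So the second part of H5 is automatic if $d=1$, if $\Gamma_0$ is a multiple of $I$, or if $\Gamma=0$.

**Theorem 1.** *Under H1–H3, both designs satisfy, almost surely,*
$$\sum_{i\le n}|X_i-\theta|^2=O(\log n),\qquad X_n-\theta=O\big(\sqrt{\log n/n}\big).$$

We say that a design has *performance $V$* if $\sqrt n(X_n-\theta)\Rightarrow N(0,V)$ and, almost surely,

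$$\frac1{\log n}\sum_{i\le n}(X_i-\theta)(X_i-\theta)^\top\to V,\qquad X_n-\theta=O\big(\sqrt{\log\log n/n}\big).$$

When $R$ is affine and $B$ is known, (2) gives $X_{n+1}-\theta=-B^{-1}\bar\xi_n$. The benchmark is therefore $V_0=B^{-1}\Sigma B^{-\top}$.

**Theorem 2.** *Under H1–H5, the plain design satisfies $B_n\to B_*$ almost surely and has performance*
$$V_*=B_*^{-1}\Gamma_0B_*^{-\top}=V_0+B^{-1}\Gamma\,\Gamma_0^{-1}\Gamma^\top B^{-\top}. \tag{6}$$
*In particular, the slope is consistent if and only if $\Gamma=0$, and the same condition is equivalent to $V_*=V_0$. Whether or not $\Gamma=0$,*
$$n\,(X_{n+1}-\theta)^\top B_n^\top\Big(\frac1n\sum_{i\le n}Y_iY_i^\top\Big)^{-1}B_n(X_{n+1}-\theta)\ \Rightarrow\ \chi^2_d . \tag{7}$$
*If $d=1$ and only H1–H4 hold, then $B_n$ converges almost surely to the point $A$ of $\mathcal K$ nearest to $B_*$, and the performance is $\Sigma/(A(2B-A))$.*

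**Theorem 3.** *Under H1–H4, the corrected design satisfies $B_n\to B$ almost surely and has performance $V_0$.*

The proofs start from a least squares inequality (Lemma 2), which gives Theorem 1. We then show that on the time scale $\log n$ the gain is almost everywhere locally frozen (Lemmas 3 and 4). A matrix inequality (Lemma 5) forces it to converge.

Throughout we take $\theta=0$ and put

$$\mathcal F_n=\sigma(\xi_i,\ i\le n),\qquad \ell_n=\log\log(n+2),\qquad D_n=2+\log n+\sum_{i\le n}|X_i|^2 .$$

Pathwise estimates hold almost surely, and their constants $C$ may depend on the path. Sums start at the first index for which their terms are defined.

**Lemma 1.** *Assume H1 and H2. Then $\xi_n=\zeta_n+\eta_{n-1}-\eta_n$, where $(\zeta_n)$ and $(\eta_n)$ are stationary, integrable and adapted, and the $\zeta_n$ are martingale differences with covariance $\Sigma$. We have $E\eta_0\xi_0^\top=\Gamma$, the variable $W_n=|\xi_n|^2+|\xi_n||\eta_n|$ has a moment of some order $r>1$, and*
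$$n|\bar\xi_n|+|\eta_n|\le C\sqrt{n\ell_n},\qquad \sum_n|\eta_n|^2/n^2<\infty. \tag{8}$$
*Finally, the matrix $\tilde\Gamma_n$ obtained from $\hat\Gamma_n$ by replacing $Y$ with $\xi$ converges to $\Gamma$ almost surely.*

*Proof.* H1 and H2 imply the condition of [5]. Under that condition, $\sqrt n\bar\xi_n\Rightarrow N(0,\Sigma)$, $n\bar\xi_n=O(\sqrt{n\ell_n})$ almost surely, and

$$E\max_{k\le n}|k\bar\xi_k|^2=O(n); \tag{9}$$

see [17, Chapters 3, 4 and 6].

Choose $q\in(1,2)$ with $1/b+1/p<1/q<1-1/p$. Davydov's covariance inequality gives $\|E(\xi_k|\mathcal F_0)\|_q\le C\alpha(k)^{1/q-1/p}$, which is summable. Following Gordin [7], put $\eta_n=\sum_{k\ge1}E(\xi_{n+k}|\mathcal F_n)\in L^q$. This gives the decomposition, the value of $E\eta_0\xi_0^\top$ and the moment of $W_n$. It also gives $\sum|\eta_n/n|^q<\infty$, hence the second part of (8).

Burkholder's inequality and (9) show that $(n^{-1}\sum_{i\le n}|\zeta_i|^2)^{1/2}$ is bounded in $L^q$. By the ergodic theorem and Fatou's lemma, $\zeta_0\in L^2$ (compare [6]). Comparing the central limit theorems for $\xi$ and $\zeta$ identifies its covariance. The law of the iterated logarithm for stationary ergodic martingale differences [20] gives $n\bar\zeta_n=O(\sqrt{n\ell_n})$. Since $\eta_n=\eta_0+n\bar\zeta_n-n\bar\xi_n$, (8) follows.

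For the last claim, fix $k$ and put $Z_i=\xi_{i+k}\xi_i^\top-E\xi_k\xi_0^\top$. These variables are bounded in $L^{p/2}$, uniformly in $k$. Truncation at level $L^{1/4}$ and the summability of $\alpha$ give
$$E\Big|\frac1L\sum_{i\le L}Z_i\Big|\le C\sqrt k\,L^{-\epsilon}$$
for some $\epsilon>0$. Cut $\{1,\dots,4L^2\}$ into blocks of length $L$. The largest block sum of the $|Z_i|$ has mean at most $CL^{1+2/p}$. Therefore
$$E\max_{L^2\le n\le4L^2}\frac1n\Big|\sum_{i\le n-k}Z_i\Big|\le C\big(\sqrt k\,L^{-\epsilon}+L^{2/p-1}\big).$$
This is summable over $k\le\log(4L^2)$ and $L=2^j$, $j\ge1$. As $E\tilde\Gamma_n\to\Gamma$, the claim follows. $\square$

The second estimate below is a constrained version of the usual recursion for least squares quadratic forms [12].

**Lemma 2.** *Assume H1–H3. For both designs,*
$$\sum_{i\le n}\xi_iX_i^\top=-\sum_{i\le n}\frac1i\,\eta_i\xi_i^\top G_i^\top+o(D_n), \tag{10}$$
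*and, for every $A\in\mathcal K$, with $S_n=\sum_{i\le n}(X_i-\bar X_n)(X_i-\bar X_n)^\top$,*
$$\|B_n-A\|_{S_n}^2\le\sum_{i\le n}\big(|AX_i|^2-2\langle Y_i,AX_i\rangle\big)+(\operatorname{tr}\Gamma_0)\log n+C\sum_{i\le n}|H_i|+o(D_n). \tag{11}$$

*Proof.* **Step 1: size of the design.** Put
$$a_n=\sum_{i\le n}|X_i|,\qquad u_n=\frac{a_n}n+\sqrt{\frac{\ell_n}n},\qquad w_n=X_n-\bar X_{n-1}.$$
For $n\ge d+2$ we have $w_n=-G_{n-1}\bar Y_{n-1}$. By (4), (8) and H3,

$$|\bar X_n|+|\bar Y_n|+|X_n|+|X_{n+1}|+|w_n|\le Cu_n\le C\sqrt{D_n/n}. \tag{12}$$

In particular $a_{n+1}\le(1+C/n)a_n+C$, so $\log D_n=O(\log n)$.

Let $\omega_i\ge0$ have bounded arithmetic means. Then $\tau_k=k\sum_{i\ge k}\omega_i/i^2$ is bounded. Writing $a_i^2$ as the sum of its increments, and using Hardy's inequality $\sum_{k\le n}(a_k/k)^2\le4D_n$, we get

$$\sum_{i\le n}\omega_i\frac{a_i^2}{i^2}\le2\sum_{k\le n}\tau_k|X_k|\frac{a_k}k=O(D_n). \tag{13}$$

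If the means of $\omega_i$ tend to zero, then $\tau_k\to0$ and the sum is $o(D_n)$.

Taking $\omega_i=E(|\zeta_i|^2|\mathcal F_{i-1})$ gives $\sum_{i\le n}\omega_iu_i^2=O(D_n\log D_n)$. A martingale transform with predictable quadratic variation $v_n$ is almost surely $O(1+v_n^{2/3})$ [8, Chapter 2]. Hence

$$\sum_{i\le n}\zeta_if_i^\top=o(D_n)\quad\text{for every predictable sequence with }|f_i|\le Cu_i. \tag{14}$$

**Step 2: leverages.** Put $h_n=w_n^\top S_n^{-1}w_n$. Since $S_n=S_{n-1}+\frac{n-1}nw_nw_n^\top$ and $S_n\succeq S_{d+1}\succ0$, we have $h_n\le Cu_n^2$ and $h_n\le2\log(\det S_n/\det S_{n-1})$. Thus $\sum_{i\le n}h_i\le C\log D_n$. We claim that

$$\sum_{i\le n}h_i\big(|X_i|^2+W_i\big)=o(D_n). \tag{15}$$

First, $\sum h_i/i<\infty$ because $\log D_n=O(\log n)$. So (12) and Kronecker's lemma deal with the terms $h_i|X_i|^2$.

Next let $W_i'=W_i\mathbf 1\{W_i>\sqrt{\log i}\}$. The terms $h_i(W_i-W_i')$ sum to at most $C\sqrt{\log n}\,\log D_n$. The remaining terms are bounded by $CW_i'(a_i^2/i^2+\ell_i/i)$. The means of $W'_i$ tend to zero by the ergodic theorem, so the first part sums to $o(D_n)$ by (13). Also $EW_i'\le C(\log i)^{-(r-1)/2}$, so $\sum W_i'\ell_i/(i\log i)<\infty$. By Kronecker's lemma the second part sums to $o(\log n)$. This proves (15).

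**Step 3: increments.** Put $Q_n=\sum_{i\le n}(Y_i-\bar Y_n)(X_i-\bar X_n)^\top+\sum_{i\le n}H_i$. The optimality of $B_n$ means that

$$\langle B_nS_n-Q_n,\ A-B_n\rangle\ge0\qquad(A\in\mathcal K). \tag{16}$$

Adding two such inequalities gives, for all $k,n\ge d+1$,

$$\|B_k-B_n\|_{S_n}^2\le\langle Q_k-Q_n-B_k(S_k-S_n),\ B_k-B_n\rangle. \tag{17}$$

Since $B_{n-1}w_n=-\bar Y_{n-1}$, we have
$$Q_n-Q_{n-1}-B_{n-1}(S_n-S_{n-1})=\tfrac{n-1}nY_nw_n^\top+H_n.$$
So (17) with $k=n-1$ yields

$$\|B_n-B_{n-1}\|_{S_n}\le|Y_n|\sqrt{h_n}+C|H_n|. \tag{18}$$

Subtracting two consecutive instances of (4) gives
$$X_{n+1}-X_n=-\tfrac1nG_nY_n-\tfrac{n-1}nG_n(B_n-B_{n-1})w_n .$$
By (18) and the bound $|H_n|\le C\log n/n$,

$$\Big|X_{n+1}-X_n+\frac1nG_n\xi_n\Big|\le C\Big(h_n|\xi_n|+h_nu_n+\frac{u_n\log n}n\Big). \tag{19}$$

**Step 4: proof of (10).** Summation by parts gives
$$\sum_{i\le n}\xi_iX_i^\top=\sum_{i\le n}\zeta_iX_i^\top+\eta_0X_1^\top-\eta_nX_{n+1}^\top+\sum_{i\le n}\eta_i(X_{i+1}-X_i)^\top .$$
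For $i\le n$ we have $|\eta_i|u_i\le C\sqrt{\ell_nD_n}$. With (14), this makes the first three terms $o(D_n)$. Now insert (19) in the last sum. The first error contributes $o(D_n)$ by (15). The second contributes $O(\sqrt{\ell_nD_n}\log D_n)$. The third contributes $O(\sqrt{D_n})$, since $\sum|\eta_i|i^{-3/2}\log i<\infty$.

**Step 5: proof of (11).** A convex quadratic function satisfies, at its minimum over a convex set,

$$L_n(c,A)-L_n(c_n,B_n)\ge\sum_{i\le n}|c-c_n+(A-B_n)X_i|^2\ge\|A-B_n\|_{S_n}^2. \tag{20}$$

Let $f(x)=c_n-c_{n-1}+(B_n-B_{n-1})x$. By (4), $c_{n-1}+B_{n-1}X_n=0$. Hence (20) at time $n-1$ gives
$$L_n(c_n,B_n)\ge L_{n-1}(c_{n-1},B_{n-1})+|Y_n|^2-2\langle Y_n,f(X_n)\rangle+\sum_{i\le n}|f(X_i)|^2-C|H_n| .$$
Every affine $f$ satisfies $|f(X_n)|^2\le(1/n+h_n)\sum_{i\le n}|f(X_i)|^2$, by centring at $\bar X_n$ and the Cauchy–Schwarz inequality. So the minimum increases at time $n$ by at least $(1-1/n-h_n)|Y_n|^2-C|H_n|$.

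Sum these increments and apply (20) with $c=0$. The result is (11), because by (15) and the ergodic theorem
$$\sum_{i\le n}(1/i+h_i)|Y_i|^2=(\operatorname{tr}\Gamma_0)\log n+o(D_n).\qquad\square$$

*Proof of Theorem 1.* The Cauchy–Schwarz inequality gives $|\hat\Gamma_n-\tilde\Gamma_n|\le CD_nn^{-1/2}\log n$. By Lemma 1 and Kronecker's lemma, $\sum_{i\le n}|H_i|\le C\log n+o(D_n)$. The right side of (10) obeys the same bound, by the ergodic theorem. Taking $A=A_0$ in (11) and using H3, we find
$$\sum_{i\le n}|A_0X_i|^2\le C\log n+o(D_n).$$
As $A_0$ is invertible, $D_n=O(\log n)$. The rate follows from (12). $\square$

From now on H1–H4 are in force. Theorem 1 has several consequences. First, $\hat\Gamma_n\to\Gamma$. Next, since $\bar Y_i=-B_iw_{i+1}$ and $X_i\to0$,

$$\sum_{i\le n}|\bar Y_i|^2=O(\log n),\qquad \sum_{i\le n}|R(X_i)-BX_i|^2=o(\log n). \tag{21}$$

Also $G_n-G_{n-1}\to0$, by (18) and $\xi_n=o(n^{1/p})$. Freezing $G_i$ on blocks of a fixed length $L$, we see that the arithmetic means of $(\eta_i\xi_i^\top-\Gamma)G_i^\top$ are asymptotically bounded by $C\,E|L^{-1}\sum_{i\le L}\eta_i\xi_i^\top-\Gamma|$. This tends to zero as $L\to\infty$. Thus (10) becomes

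$$\sum_{i\le n}\xi_iX_i^\top=-\Gamma\sum_{i\le n}\frac{G_i^\top}i+o(\log n). \tag{22}$$

Finally $n\bar\xi_n\bar X_n^\top=o(\log n)$, so (21) and (22) give

$$Q_n=BS_n-\Gamma^\circ\sum_{i\le n}\frac{G_i^\top}i+o(\log n), \tag{23}$$

where $\Gamma^\circ=\Gamma$ for the plain design and $\Gamma^\circ=0$ for the corrected one.

Write $\mathcal L_GV=GBV+VB^\top G^\top-V$. The next lemma compares the design with one whose gain is frozen at $G$.

**Lemma 3.** *For $d+1\le n<k\le N$ and $G^{-1}\in\mathcal K$, put*
$$U=\sum_{n<i\le k}X_iX_i^\top,\qquad e=\sum_{n<i\le k}|(G_{i-1}-G)\bar Y_{i-1}|^2 .$$
*Almost surely, uniformly in $n$, $k$ and $G$,*
$$\big|\mathcal L_GU-G\Sigma G^\top\log(k/n)\big|\le C\big(e+\sqrt{e\operatorname{tr}U}+nu_n^2+ku_k^2\big)+o(\log N).$$

*Proof.* Put $v_i=\bar Y_i+(\eta_i-\eta_0)/i$ and $z_{i+1}=\bar X_i-Gv_i$. By (4) and (8), $|z_{i+1}|\le Cu_i$ and $\sum_{n<i\le k}|X_i-z_i|^2\le2e+C$. Since $iv_i=\sum_{j\le i}(R(X_j)+\zeta_j)$,
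$$\delta_i:=i(z_{i+1}-z_i)=X_i-z_i-GR(X_i)-G\zeta_i .$$
Sum over $n<i\le k$ the identity
$$iz_{i+1}z_{i+1}^\top-(i-1)z_iz_i^\top=z_iz_i^\top+z_i\delta_i^\top+\delta_iz_i^\top+\delta_i\delta_i^\top/i .$$
The left side sums to $O(nu_n^2+ku_k^2)$. As $\delta_i=-G\zeta_i+o(1)$, the last term sums to $G\Sigma G^\top\log(k/n)+o(\log N)$.

Apply (14) separately to $f_i=\bar X_{i-1}$ and to $f_i=v_{i-1}$. This shows that $\sum\zeta_iz_i^\top=o(\log N)$ simultaneously for all $G$. In the remaining terms, replace $z_i$ by $X_i$ and $R(X_i)$ by $BX_i$. They become $-\mathcal L_GU$. By (21) and the Cauchy–Schwarz inequality, the error is at most $C(e+\sqrt{e\operatorname{tr}U})+o(\log N)$. $\square$

**Lemma 4.** *Almost surely, every sequence of integers $N\to\infty$ has a subsequence along which $\liminf\lambda_{\min}(S_N)/\log N>0$ and, for all $t\in[0,1]$,*
$$\frac1{\log N}\sum_{i\le N^t}X_iX_i^\top\to V(t),\qquad \frac1{\log N}\sum_{i\le N^t}\frac{G_i}i\to J(t).$$
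*Here $V$ is nondecreasing, $J$ is Lipschitz and $J(0)=0$. For almost every $t$, the pair $(G,V)=(J'(t),V'(t))$ satisfies*
$$G^{-1}\in\mathcal K,\qquad V\succ0,\qquad \mathcal L_GV=G\Sigma G^\top. \tag{24}$$

*Proof.* Fix a path on which the preceding estimates hold. Theorem 1 and Helly's selection theorem give $V$ and $J$. Put $T=\log N$ and $n=\lfloor N^t\rfloor$. For $s<t$, the Cauchy–Schwarz inequality gives
$$nu_n^2\le C\sum_{N^s<i\le n}|X_i|^2+o(T).$$
At a continuity point $t>0$ of $V$ we therefore have $nu_n^2=o(T)$ and $S_n/T\to V(t)$.

Fix $t\in(0,1)$ at which $V$ and $J$ are differentiable and near which the rank of $V$ is constant. Almost every $t$ qualifies, since the rank is nondecreasing. Along a further subsequence, depending on $t$, the matrix $G_n$ converges to some $G$ with $G^{-1}\in\mathcal K$. Take a small $\delta>0$ such that $V$ is continuous at $t+\delta$, and put $k=\lfloor N^{t+\delta}\rfloor$. Constants may now depend on $t$, but not on $\delta$.

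By (17), (23), the monotonicity of $(S_i)$ and the boundedness of $\mathcal K$, we have for large $N$

$$\max_{n\le i\le k}\|B_i-B_n\|^2_{S_n+\delta TI}\le C\operatorname{tr}(S_k-S_n)+C\delta T\le C\delta T. \tag{25}$$

Now $(G_{i-1}-G_n)\bar Y_{i-1}=G_n(B_{i-1}-B_n)w_i$. So the quantity $e$ of Lemma 3, formed with the gain $G_n$, satisfies
$$e\le C\delta T\,\operatorname{tr}\big[(S_n+\delta TI)^{-1}(S_k-S_n)\big].$$
The trace converges to $\operatorname{tr}[(V(t)+\delta I)^{-1}(V(t+\delta)-V(t))]$. This is $O(\delta)$, because the increment of $V$ is $O(\delta)$ and its range lies in that of $V(t)$. Hence $\limsup e/T\le C\delta^2$, and Lemma 3 gives
$$\big|\mathcal L_G\big(V(t+\delta)-V(t)\big)-\delta\,G\Sigma G^\top\big|\le C\delta^{3/2}.$$
Letting $\delta\to0$, we obtain $\mathcal L_GV'(t)=G\Sigma G^\top$.

If $V'(t)x=0$, this equation gives $x^\top G\Sigma G^\top x=0$, so $x=0$. Thus $V'\succ0$ almost everywhere, and $V(t)\succeq\int_0^tV'\succ0$ for every $t>0$. Since $S_N\succeq S_n$, the claim on $\lambda_{\min}$ follows. Moreover (25) now gives $\max_{n\le i\le k}|G_i-G_n|\le C\sqrt\delta$ for large $N$, so $J'(t)=G$. $\square$

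The next lemma plays the role of the positive real condition of adaptive control. When $\Gamma_0$ is a multiple of $I$, the required positivity comes from $\Sigma\succ0$ alone.

**Lemma 5.** *Let $A=B_*$ under H5, or let $d=1$ and let $A$ be the point of $\mathcal K$ nearest to $B_*$. Then $|(A-B)x|\le|Bx|$ for all $x$. Moreover, every solution $(G,V)$ of (24) satisfies*
$$\Psi(G,V):=\operatorname{tr}\big[AVA^\top-2(BV-\Gamma G^\top)A^\top+\Gamma_0\big]\le0 .$$

*Proof.* Replacing $(G,V,A,\mathcal K)$ by $(BG,BVB^\top,AB^{-1},\mathcal KB^{-1})$, we may assume that $B=I$.

Under H5 we have $A=I-\Phi$, $A\Lambda=\Gamma_0$ and

$$\Phi^\top\Phi\preceq\gamma\Gamma_0^{-1}\preceq I. \tag{26}$$

This gives the first claim. Put $U=G^{-1}VG^{-\top}\succ0$ and $Z=GU-\Lambda$. Equation (24) reads $GU+UG^\top-U=\Sigma$, that is,

$$Z+Z^\top=U-\Gamma_0. \tag{27}$$

We have $V-\Gamma G^\top=(Z+\Gamma_0)G^\top$ and $AGU=Z+\Gamma_0-\Phi Z$. Completing the square,
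$$\Psi=\|\Phi Z\|_{U^{-1}}^2-\|Z+\Gamma_0\|_{U^{-1}}^2+\operatorname{tr}\Gamma_0 .$$
By (27), $Z+\Gamma_0=U-Z^\top$ and $\|U-Z^\top\|_{U^{-1}}^2=\operatorname{tr}\Gamma_0+\operatorname{tr}Z^\top U^{-1}Z$. Using (26), we get
$$\Psi=\operatorname{tr}(\Phi^\top\Phi\,ZU^{-1}Z^\top)-\operatorname{tr}(Z^\top U^{-1}Z)\le\gamma\operatorname{tr}\big[\Gamma_0^{-1}(ZU^{-1}Z^\top-Z^\top U^{-1}Z)\big].$$
By (27) again, $Z=\frac12(U-\Gamma_0)+\Omega$ with $\Omega$ antisymmetric. The last trace is then
$$\operatorname{tr}\big[\Omega\,U^{-1}(U-\Gamma_0)\Gamma_0^{-1}\big]-\operatorname{tr}\big[\Omega\,\Gamma_0^{-1}(U-\Gamma_0)U^{-1}\big].$$
It vanishes, since both matrices multiplying $\Omega$ equal $\Gamma_0^{-1}-U^{-1}$.

Now let $d=1$. Then $B_*=2\Gamma_0/(\Gamma_0+\Sigma)\in(0,2)$, and $A$ lies between $1$ and $B_*$, so $|A-1|<1$. Put $\beta=1/G\in\mathcal K$ and $\lambda=\Gamma/\Sigma<1/2$. Equation (24) reads $V\beta(2-\beta)=\Sigma$. For $Q=V-\Gamma G$ it gives $\Gamma_0=2\beta Q-\beta^2V$ and $Q/V=B_*+\lambda(\beta-B_*)$. Hence
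$$\Psi=V(A-\beta)(A+\beta-2Q/V)=-V\big[(1-2\lambda)(\beta-A)^2+2(1-\lambda)(\beta-A)(A-B_*)\big].$$
This is nonpositive, because $(\beta-A)(A-B_*)\ge0$ by the choice of $A$. $\square$

**Lemma 6.** *Suppose that $G_n\to G$ almost surely, where $G$ is deterministic and all eigenvalues of $F=GB$ have real part greater than $1/2$. Then the design has performance $V$, the unique solution of $\mathcal L_GV=G\Sigma G^\top$.*

*Proof.* Choose $1/2<\kappa<\kappa'<1$, with $\kappa'$ below the real parts of these eigenvalues. A sequence with $x_{n+1}=(I-F)\bar x_n+g_n$ satisfies $\bar x_{n+1}=(I-\frac F{n+1})\bar x_n+\frac{g_n}{n+1}$. Therefore

$$|x_{n+1}|\le|g_n|+Cn^{-\kappa'}\Big(|x_1|+\sum_{k\le n}k^{\kappa'-1}|g_k|\Big). \tag{28}$$

Let $X^\circ$ be the solution with $X_1^\circ=0$ and input $g_n=-G\bar\xi_n$. Put
$$m_n=1+\max_{k\le n}k^\kappa|\bar\xi_k|,\qquad m_n'=m_n+\max_{k\le n}k^\kappa|X_k| .$$
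The difference $X-X^\circ$ has, for $n\ge d+1$, the input
$$(G-G_n)\bar Y_n-\frac Gn\sum_{i\le n}(R(X_i)-BX_i)=o(n^{-\kappa}m_n').$$
So (28) gives $X^\circ_{n+1}=O(n^{-\kappa}m_n)$ and $X_{n+1}-X_{n+1}^\circ=o(n^{-\kappa}m'_n)$. It follows that $m_n'\le Cm_n+m_n'/2$, and hence
$$X_{n+1}=O(n^{-\kappa}m_n),\qquad X_{n+1}-X_{n+1}^\circ=o(n^{-\kappa}m_n).$$
By (8), $n^{-\kappa}m_n=O(\sqrt{\ell_n/n})$, which is the required almost sure rate. By (9) on dyadic blocks, $En^{-\kappa}m_n=O(n^{-1/2})$. Thus $\sqrt n(X_n-X_n^\circ)\to0$ in probability.

Replacing $\bar\xi_n$ by $\bar\zeta_n$ changes the input by $O(1/n)$ in $L^1$. By (28), it changes $X^\circ_n$ by $O(n^{-\kappa'})$ in $L^1$. After this replacement,
$$X_{n+1}^\circ=-\sum_{k\le n}\frac1k\prod_{j=k+1}^n\Big(I-\frac Fj\Big)G\zeta_k .$$
The product is $O((k/n)^{\kappa'})$, and it is $(k/n)^F+o(1)$ when $k/n$ stays away from zero. The martingale central limit theorem [8, Chapter 3] gives the limit $N(0,V)$ for $\sqrt nX_n^\circ$, where
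$$V=\int_0^1s^{F-I}G\Sigma G^\top(s^{F-I})^\top ds .$$
This matrix solves $\mathcal L_GV=G\Sigma G^\top$, and $\mathcal L_G$ is invertible by the condition on the eigenvalues.

Finally, apply Lemma 3 with $n=d+1$ and $k=N$. Here $e=o(\log N)$ by (21), and $Nu_N^2=O(\ell_N)$. We obtain $(\log N)^{-1}\sum_{i\le N}X_iX_i^\top\to V$. $\square$

*Proof of Theorem 2.* Let $A$ be as in Lemma 5, and take a subsequence as in Lemma 4. By (11), (21) and (22),
$$\limsup\frac{\|B_N-A\|_{S_N}^2}{\log N}\le\operatorname{tr}\big[AV(1)A^\top-2\big(BV(1)-\Gamma J(1)^\top\big)A^\top+\Gamma_0\big].$$
The quadratic form $|Ax|^2-2\langle Ax,Bx\rangle=|(A-B)x|^2-|Bx|^2$ is nonpositive. So the right side can only increase when $V(1)$ is replaced by the smaller matrix $\int_0^1V'$. It is therefore at most
$$\int_0^1\Psi(J'(t),V'(t))\,dt\le0 .$$
Since $\lambda_{\min}(S_N)/\log N$ stays away from zero, $B_N\to A$ along the subsequence. Every sequence has such a subsequence, so $B_n\to A$ almost surely.

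Suppose that $A=B_*$. Then $A^{-1}B$ is similar to $\Gamma_0^{-1/2}\Lambda\Gamma_0^{-1/2}$, whose symmetric part is $\frac12(I+\Gamma_0^{-1/2}\Sigma\Gamma_0^{-1/2})\succ\frac12I$. So Lemma 6 applies with $G=B_*^{-1}$. Since $BG\Gamma_0=\Lambda$,
$$\mathcal L_G(G\Gamma_0G^\top)=G(\Lambda+\Lambda^\top-\Gamma_0)G^\top=G\Sigma G^\top .$$
This gives the first expression in (6). The second follows from $\Lambda\Gamma_0^{-1}\Lambda^\top=\Sigma+\Gamma\Gamma_0^{-1}\Gamma^\top$. Consequently $\sqrt nB_nX_{n+1}\Rightarrow N(0,\Gamma_0)$. As $n^{-1}\sum_{i\le n}Y_iY_i^\top\to\Gamma_0$, (7) follows.

If $d=1$, we saw that $0<A/B<2$. Lemma 6 applies again, and gives $V=\Sigma/(A(2B-A))$. $\square$

*Proof of Theorem 3.* By (16) with $A=B$, and (23) with $\Gamma^\circ=0$,
$$\|B_n-B\|_{S_n}^2\le\langle Q_n-BS_n,\ B_n-B\rangle=o(\log n).$$
Lemma 4 then gives $B_n\to B$. Lemma 6 with $G=B^{-1}$ gives the performance $V_0$. $\square$

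**Application. Root finding with autoregressive errors.**

Consider the model proposed in [4]: $d=1$ and $\xi_n=\phi\xi_{n-1}+\varepsilon_n$ is stationary, with $|\phi|<1$ and nondegenerate Gaussian white noise $(\varepsilon_n)$. This sequence is geometrically mixing, and
$$\Gamma=\frac{\phi}{1-\phi}\,\Gamma_0,\qquad \Sigma=\frac{1+\phi}{1-\phi}\,\Gamma_0,\qquad \Phi=\phi .$$
Let $R$ be differentiable at $\theta$, with $0<m\le R(x)/(x-\theta)\le M$. Let $\mathcal K\subset(0,\infty)$ be a compact interval containing $m$, $R'(\theta)$ and $(1-\phi)R'(\theta)$.

By Theorem 2, the slope of the plain design converges to $(1-\phi)R'(\theta)$. Nevertheless the usual interval
$$X_{n+1}\pm\frac{1.96\,\hat\sigma_n}{B_n\sqrt n},\qquad \hat\sigma_n^2=\frac1n\sum_{i\le n}Y_i^2,$$
has asymptotic coverage 95%. By contrast, suppose that $R$ is affine and that the true slope is used both in the design and in this interval. The asymptotic coverage is then $P\big(|N(0,1)|\le1.96\sqrt{(1-\phi)/(1+\phi)}\big)$, about 49% for $\phi=0.8$.

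The plain design pays for its correct level by a factor $1/(1-\phi^2)$ in both variance and cost. The corrected design removes this factor. All these statements are asymptotic. The information on the slope grows only like $\log n$, so the convergence of $B_n$ should be expected to be slow, and we claim no rate for it.
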